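# The Price of Not Knowing the Shape: Range-Sensor Navigation Among Convex Obstacles in $n$-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a robot with a line-of-sight range sensor can approach the shortest path among unknown convex obstacles in $\mathbb R^n$. The robot is a velocity-controlled point and its controller is deterministic. The sensor is exact, looks in all directions and tells obstacles apart. Suppose that the range is unlimited, that there are at most $b$ obstacles with known minimum separation $\delta$, and that the shortest path has length at most $\Lambda\delta$, where $\Lambda\ge4$. With one obstacle, the best worst-case ratio of travelled length to shortest length is bounded by an absolute constant. For every fixed $b\ge2$, it is $\Theta(\min\{n^{3/2},\log\Lambda\})$. With no bound on $\Lambda$, it is $\Theta(b\,n^{3/2})$ for $2\le b\le2^n$. The upper bounds are attained by a hybrid feedback with memory that is safe, reaches the target from every initial position and has a continuous velocity input. It needs no smoothness, curvature or size condition on the obstacles. The lower bounds show that a second obstacle can blind the sensor without affecting the shortest path. We count travel, not computation.

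## I. Introduction

### A. Motivation

A robot that sees part of a ball can reconstruct the whole ball and take the shortest way around it. Cheniouni, Berkane and Tayebi [1] use this fact in a hybrid feedback for unknown $n$-dimensional sphere worlds, combining safety, global convergence, continuous inputs and locally optimal maneuvers. They identify the restriction to balls as a major limitation. They also suggest that conic hulls should carry the maneuver over to other shapes with no loss of optimality.

The visible part of a general convex obstacle does not determine its hidden part. The robot must travel to learn which way around is short, and neighboring obstacles may keep it from stepping back for a better view. We ask how much optimality survives, and how the loss depends on the dimension. We answer up to constant factors for every fixed number of obstacles.

### B. Related Work

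Navigation functions [2] and separating-hyperplane feedback [3] give almost global convergence under conditions on obstacle shape. Hybrid feedback gives global convergence among ellipsoids [4]. Sawant, Polushin and Tayebi [5] obtain it for arbitrary separated convex obstacles in $\mathbb R^n$, using a range sensor and planar maneuvers. These guarantees do not compare the trajectory with a shortest path. The cone projection in [1], [6] gives shortest paths around a ball, and [6] also proves convergence among planar convex obstacles under a curvature condition.

Comparison with the shortest path is the subject of competitive navigation, initiated by Papadimitriou and Yannakakis [7] and developed by Blum, Raghavan and Schieber [8]. That work concerns two and three dimensions, and its bounds for elongated obstacles grow with the distance to the target. Competitive exploration outside one planar convex obstacle is studied in [9], and vision-guided planning in three dimensions in [10]. For tactile robots among general obstacles, Brown Kramer and Sabalka [11] rule out competitive bounds in dimension at least three unless a clearance is prescribed. For a *known* convex polytope in $\mathbb R^3$, Hershberger and Suri [12] approximate shortest paths by means of supporting planes.

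The closest high-dimensional results concern blind search for a hyperplane, whose competitive ratio has order $n^{3/2}$. The upper bound is due to Antoniadis, Hoeksma, Kisfaludi-Bak and Schewior [13], and the lower bound to Nazarov [14, Appendix]; see also [15]. This is the origin of the exponent $3/2$ below. That model has neither sight nor occlusion, which produce the constant and logarithmic regimes found here.

Several of our tools are borrowed. We use the start–target line of Bug2 [16], doubling [17], the cross-polytope tour of [13], and an adversary in the style of the resisting oracles of [18]. Volume bounds for convex hulls of curves, of the kind in Lemma 6, are due to Tilli [19].

### C. Contributions and Organization of the Paper

The following results hold in the model of Section III.

- **Near-optimal maneuvers for all convex shapes:** With any positive sensing range, each maneuver is within a factor $O(n^{3/2})$ of the shortest one between its endpoints, up to an arbitrarily small additive term. In two and three dimensions the factor is an absolute constant.
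- **Dimension-free navigation:** If the range is at least $40$ times the shortest path length, the competitive ratio is $O(b\log\Lambda+b^{5/2})$ in every dimension. It is $O(1)$ when there is known to be only one obstacle.
- **Matching lower bounds:** Even with unlimited range, every deterministic controller has ratio $\Omega(b\min\{n^{3/2},\log\Lambda\})$ when $2\le b\le2^n$ and $\Lambda\ge b^2$.

Sections II and III give the notation and the problem. Section IV presents the controller and the bounds. Section V discusses the sensing requirements, and Section VI concludes. Proofs are in the Appendix.

## II. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,r)$ for a closed ball, $[x,x']$ for a segment, $\mathring K$ for the interior of $K$, and $d(x,K)$ for the distance to $K$. Logarithms have base $2$ unless indicated. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

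A *convex body* is a compact convex set with nonempty interior. If $\Pi_K$ is the nearest-point projection onto a convex body $K$, then $\Pi_K$ and $\mathrm{id}-\Pi_K$ are $1$-Lipschitz.

We use orthogonal coordinates $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ in which $z$ is *depth* and increases downward. Let $D$ be the projection of $K$ onto the $y$-space. Then
$$K=\{(y,z): y\in D,\ f(y)\le z\le\bar f(y)\},\tag{1}$$
with $f$ convex and $\bar f$ concave. On $\mathring D$ both functions are continuous and $f<\bar f$. The interior of $K$ is given by $y\in\mathring D$ and $f(y)<z<\bar f(y)$. Connectedness gives the following lemma.

**Lemma 1.** *A path that stays over $\mathring D$ and avoids $\mathring K$ either stays above $K$, meaning $z\le f(y)$, or stays below $K$, meaning $z\ge\bar f(y)$.*

Let $F$ be a subspace with orthonormal basis $e_1,\dots,e_m$. The *star* $\Sigma(y,F,r)$ is the list of the $2m$ points $y\pm r\sqrt m\,e_i$. A polygon from $y$ through this list has length at most $4rm^{3/2}$. If $m\ge1$, then every vector $v$ satisfies
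$$\max_{y'\in\Sigma(y,F,r)}v^\top(y'-y)\ge r\|P_Fv\|,\tag{2}$$
where $P_F$ is the orthogonal projection onto $F$.

## III. Problem Formulation

A point robot with dynamics $\dot x=u$ moves in
$$\mathcal X:=\mathbb R^n\setminus\bigcup_k\mathring{\mathcal O}_k,\qquad n\ge2.$$
As in [1], it may touch obstacle boundaries.

**Assumption 1.** There are at most $b$ obstacles $\mathcal O_k$. They are convex bodies at pairwise distance at least $\delta>0$. If $b=1$, one may take $\delta=\infty$.

The robot starts at $x_0\in\mathcal X$. It knows its position, the target $x_d\in\mathring{\mathcal X}\setminus\{x_0\}$, and $\delta$. Its sensor has range $R\in(0,\infty]$. The *scan* at $x$ consists of the visible region
$$\mathcal V(x):=\{\xi\in\mathcal B(x,R):[x,\xi]\subset\mathcal X\}$$
and the nonempty sets $\mathcal V(x)\cap\mathcal O_k$, with their indices. At a point of $\partial\mathcal O_k$, the directions of zero range form the interior of the tangent cone. The scan therefore determines the supporting hyperplanes at that point.

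A *controller* assigns to each instance a locally Lipschitz trajectory in $\mathcal X$. It must be deterministic and causal: if a second world gives the same scans along this trajectory up to time $t$, then the two trajectories agree up to time $t$. Memory and computation are unrestricted.

Let $L$ be the length of a shortest path from $x_0$ to $x_d$ in $\mathcal X$. Let $\ell$ be the length of the trajectory, with $\ell=\infty$ if it does not converge to $x_d$. For $R=\infty$, finite $\delta$ and $\Lambda\in[4,\infty]$, define the optimal competitive ratio
$$\rho(n,b,\Lambda):=\inf_{\text{controllers}}\ \sup_{\text{instances with }L\le\Lambda\delta}\ \frac{\ell}{L}.\tag{3}$$
By scaling, it does not depend on $\delta$.

**Remark 1.** Exact optimality already fails for one planar obstacle. Take $x_0=(0,1)$, $x_d=(0,-1)$, and a triangle with vertices $(-1,0)$, $(1,0)$ and one of $(\pm2,-3/2)$. The two worlds give the same scans near $x_0$, but their unique shortest paths leave $x_0$ in different directions.

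## IV. Main Results

### A. Control design

The controller has a timer $\tau$, a planned displacement $\Delta$, and a memory $\chi$ that includes the operation mode. The closed loop is
$$\begin{aligned}
&\dot x=6\tau(1-\tau)\Delta,\quad \dot\tau=1,\quad(\Delta,\chi)\text{ constant},&&\tau\in[0,1],\\
&x^+=x,\quad\tau^+=0,\quad(\Delta^+,\chi^+)=G(x,\chi,\text{scan at }x),&&\tau=1.
\end{aligned}\tag{4}$$
It starts with $\tau=1$ in the *motion-to-destination* mode. Each flow interval moves the robot along $[x,x+\Delta]$, so we describe $G$ as a procedure that issues segments. Free choices are made by any fixed rule. The design parameters are finite numbers
$$0<\eta\le\tfrac12\min\{\delta,R\},\qquad 0<\lambda_0\le\|x_0-x_d\|.$$

#### 1) Sets definition

Suppose that $[x_0,x_d]$ meets $\mathring{\mathcal O}_k$. It enters $\mathcal O_k$ at a point $p_k$ and leaves at a point $q_k$. Let $d_k$ be the length of a shortest path from $p_k$ to $q_k$ that avoids $\mathring{\mathcal O}_k$. This is the cost of the optimal maneuver when the obstacle is known. Going from $p_k$ back to $x_0$, then to $x_d$, then back to $q_k$ shows that
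$$d_k\le2L.\tag{5}$$

During a maneuver we write $K=\mathcal O_k$ and drop the index. We choose coordinates with $p=0$ and $K\subset\{z\ge0\}$, and use the notation (1). For a scale $\lambda>0$ we define two objects.

- The *virtual destination* is $x_\lambda=(y_\lambda,z_\lambda):=\lambda x_d/\|x_d\|$.
- A *site* is a point $y\in\mathbb R^{n-1}$. It is *clear* if $\{y\}\times[0,2\lambda]$ avoids $\mathring K$. Every site outside $\mathring D$ is clear.

#### 2) Motion-to-destination mode

The robot advances toward $x_d$ as far as its scan permits, and stops at $x_d$. If it cannot advance and has not arrived, it is at some $p_k$. It then switches to the *obstacle-avoidance* mode.

#### 3) Obstacle-avoidance mode

The controller moves a virtual point $w\notin\mathring K$, called a *probe attached to $K$*. The probe ignores all other obstacles. At sampling instants the robot is at $\Pi_{K^\eta}(w)$, where $K^\eta:=K+\mathcal B(0,\eta)$. In particular, the robot and the probe coincide when the probe is on $\partial K$.

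**Lemma 2.** *Let a probe be attached to an obstacle $K$, and let $\sigma$ be a segment starting at the probe. Each of the following operations can be performed with finitely many scans and straight moves in $\mathcal X$.*

*i) Move the probe along $\sigma$ until $\sigma$ ends or is about to enter $\mathring K$. In the second case we say that the probe is stopped. The robot travels no farther than the probe.*

*ii) Decide whether $\sigma$ meets $K$, find a closest pair of points of $\sigma$ and $K$ if it does not, and return. The robot travels at most twice the length of $\sigma$.*

*Proof:* See Appendix A.

The next lemma reduces the maneuver to finding one clear site. After that, one of two opposite approaches to $x_\lambda$ must work, whatever the hidden side of $K$ looks like.

**Lemma 3.** *Let $\lambda\ge d$.*

*i) Either $[(y_\lambda,0),x_\lambda]$ avoids $\mathring K$, or there is a unit vector $v$ such that*
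$$v^\top y\le\lambda\quad\text{for all }y\in D.\tag{6}$$

*ii) Let $y$ be clear, $w=(y,2\lambda)$ and $\bar w=2x_\lambda-w$. Then $\bar w\in\{z\le0\}$, and at least one of $[w,x_\lambda]$ and $[\bar w,x_\lambda]$ avoids $\mathring K$.*

*Proof:* See Appendix B.

**Algorithm 1: Avoidance maneuver.** Start with $\lambda=\lambda_0$ and repeat the following round.

1. Move the probe from $p$ to $(y_\lambda,0)$ and down toward $x_\lambda$. If it is stopped, return it to $p$.
2. If $R\ge10\lambda$, run Algorithm 2 for at most $\lceil n^{3/2}\rceil$ iterations to obtain a list $Y$ of sites, and retrace the robot's path to $p$. If Algorithm 2 is not run or does not finish, take $Y=\Sigma(0,\mathbb R^{n-1},\lambda)$.
3. Move the probe through the sites of $Y$ in the hyperplane $z=0$. At each site lower it toward depth $2\lambda$, and raise it again if it is stopped.
4. At the first clear site $y$, move the probe from $w=(y,2\lambda)$ toward $x_\lambda$. If it is stopped, return through $w$ to $(y,0)$, go to $\bar w=2x_\lambda-w$, and move toward $x_\lambda$.
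5. If $x_\lambda$ has not been reached, retrace the probe's path to $p$ and double $\lambda$.

As soon as the probe reaches $x_\lambda$, move it toward $p$ until it is stopped. Then switch to the motion-to-destination mode.

#### 4) Site selection by sight

Under (6), the full star in step 2 contains a clear site, by (2). Visiting it costs order $n^{3/2}\lambda$. Algorithm 2 searches by sight instead. Each iteration costs $O(\lambda)$. Unless it ends the search, it either doubles the robot's height above $K$ or permanently excludes another obstacle at the price of one linear constraint.

Set
$$h:=\min\{\delta/2,\lambda\},\qquad a(y):=(y,-h),\qquad I(y):=\{y\}\times[-h,5\lambda].$$
A directed segment starting at the robot is

- *blocked* if it enters $\mathring K$ before meeting any other obstacle;
- *intercepted* if it meets another obstacle without having entered $\mathring K$;
- *free* otherwise.

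One scan classifies all such segments of length at most $R$.

**Algorithm 2: Site selection.** Set $y=0$, $E=\mathbb R^{n-1}$ and $Y=(0)$. If the downward direction at $p$ does not immediately enter $\mathring K$, return $Y$. Otherwise move to $a(0)$ and iterate the following steps.

1. Let $g=h+f(y)$ be the robot's height above $K$. For unit vectors $\theta\in E$, put
$$\sigma_\theta:=[a(y),\ (y+8\lambda\theta,\ 2g-h)].$$
If every $\sigma_\theta$ is blocked, which includes the case $E=\{0\}$, descend to $(y,f(y))$ and read a subgradient $s$ of $f$ at $y$. Put $F=E^\perp+\operatorname{span}\{s\}$, append $\Sigma(y,F,4\lambda)$ and $-y$ to $Y$, and return $Y$.
2. Otherwise choose $\theta$ with $\sigma_\theta$ not blocked, and append $y'=y+8\lambda\theta$ to $Y$. Examine $\sigma_\theta$, then $[a(y),a(y')]$, and then, after moving to $a(y')$, the segment $[a(y'),(y',2\lambda)]$. At the first intercepted segment, go to step 4.
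3. Here none of the three segments is intercepted. If the third is free, return $Y$. If it is blocked, replace $y$ by $y'$ and start the next iteration.
4. Move to the first point $\xi$ of the intercepted segment on an obstacle $\mathcal O_j\ne K$. Attach a probe to $\mathcal O_j$ and move it back to $a(y)$ along the route that led to $\xi$. Apply Lemma 2 ii) to $I(y)$. If $I(y)$ meets $\mathcal O_j$, return $Y$. Otherwise let $(\nu_y,\nu_z)$ be the difference of a closest pair, and replace $E$ by $E\cap\nu_y^\perp$. Retrace the robot's path to $a(y)$ and start the next iteration.

**Lemma 4.** *Let $R\ge10\lambda$.*

*i) Algorithm 2 returns within $\log(3\lambda/h)+b$ iterations. Its initialization and first $i$ iterations cost at most $C\lambda(i+1)$ of travel.*

*ii) Suppose that it returns after $i$ iterations, and let $S$ be the length of the polygon through $Y$. Then*
$$S+\lambda|Y|\le C\lambda\bigl(i+\min\{b,n\}^{3/2}\bigr).$$

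*iii) If (6) holds for some unit vector $v$, then $Y$ contains a clear site.*

*Proof:* See Appendix C.

### B. Safety and stability analysis

**Theorem 1.** *Under Assumption 1, for every $R>0$ and $x_0\in\mathcal X$, the closed loop (4), initialized as above, has the following properties.*

*i) The robot remains in $\mathcal X$, its velocity is continuous, and consecutive jumps are one time unit apart.*

*ii) The robot performs at most one maneuver per obstacle and reaches $x_d$ in finite time.*

*iii) If $x_0\in\mathcal B(x_d,\varepsilon)\subset\mathcal X$, the robot remains in this ball.*

*Proof:* See Appendix D.

### C. Optimality

**Theorem 2.** *Under Assumption 1, let $\bar d_k=\max\{d_k,\lambda_0\}$. For every $R>0$, the maneuver around $\mathcal O_k$ has length at most $Cn^{3/2}\bar d_k$. If $R\ge20\bar d_k$, its length is also at most*
$$C\bigl(\log(2+\bar d_k/\delta)+b^{3/2}\bigr)\bar d_k.\tag{7}$$
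*Consequently $\ell\le Cb\,n^{3/2}L$ for every $R>0$. If $R\ge40L$, then*
$$\ell\le Cb\,\min\bigl\{n^{3/2},\ \log(2+L/\delta)+b^{3/2}\bigr\}\,L.\tag{8}$$

*Proof:* See Appendix D.

The controller uses neither $b$ nor $L$. The next theorem shows that the logarithm cannot be removed, even by a controller that knows $b$ and $\Lambda$.

**Theorem 3.** *If $n\ge2$, $2\le b\le2^n$ and $\Lambda\ge b^2$, then*
$$\rho(n,b,\Lambda)\ge c\,b\,\min\{n^{3/2},\log\Lambda\}.\tag{9}$$

*Proof:* See Appendix E.

For $b=2$, the robot starts between a flat lid and a convex floor, and the target lies under the floor. The lid has no effect on $L$, but it keeps the sensor low. Each time the robot moves one unit toward an apparent edge, the adversary extends the floor by a slope just steep enough to have been invisible so far. The slopes need to grow by only a constant factor per step. The process therefore lasts for order $\log\Lambda$ steps, and a short way around remains available for the first order $n^{3/2}$ steps.

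Theorems 2 and 3, with monotonicity of $\rho$ in $b$, give the main conclusion.

**Corollary 1.** *Let $n\ge2$ and $\Lambda\ge4$.*

*i) $1\le\rho(n,1,\Lambda)\le C$.*

*ii) For each fixed $b\ge2$, with constants depending only on $b$,*
$$\rho(n,b,\Lambda)=\Theta\bigl(\min\{n^{3/2},\log\Lambda\}\bigr).$$

*iii) If $2\le b\le2^n$, $\Lambda\ge b^2$ and $\log\Lambda\ge\min\{b,n\}^{3/2}$, then, with absolute constants,*
$$\rho(n,b,\Lambda)=\Theta\bigl(b\min\{n^{3/2},\log\Lambda\}\bigr).$$
*In particular, $\rho(n,b,\infty)=\Theta(b\,n^{3/2})$ for $2\le b\le2^n$.*

For item i), the controller is run with $\delta=\infty$.

## V. Sensor-Based Implementation

The bound $Cb\,n^{3/2}$ needs only an arbitrarily short range. By Corollary 1 iii), unlimited range cannot improve its order when $2\le b\le2^n$ and $\Lambda$ is unrestricted. The dimension-free bound needs a range comparable to $L$, and this requirement is necessary even for one obstacle.

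**Proposition 1.** *For every finite $R$, every $n\ge2$ and every controller, there is an instance with one convex obstacle such that $L\le54R$ and $\ell\ge c\,n^{3/2}L$.*

*Proof:* See Appendix F.

**Remark 2.** The controller takes finitely many scans before arrival, but each scan is exact and covers a continuum of directions. We do not bound the work needed to process a scan or the number of scans, and we make no claim about noise or finite angular resolution. The lower bounds also hold for any sensor whose output is a function of our scan. The constants have not been optimized.

## VI. Conclusion

Exact local optimality does not extend from balls to unknown convex obstacles, but optimality up to a shape-independent factor does. For deterministic controllers with an ideal sensor of unlimited range, the competitive ratio is constant for one obstacle. For any fixed larger number it has order $\min\{n^{3/2},\log\Lambda\}$.

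Three questions remain open. We do not know whether the term $b^{3/2}$ in (8) is needed. The dependence on $b$ is undetermined when $b$ is much larger than $2^n$. Finally, our adversary uses determinism, so randomized controllers may do better.

## Appendix

### A. Proof of Lemma 2

The convex set $K^\eta$ meets no other obstacle. Let $x=\Pi_{K^\eta}(w)$ and $r=d(x,K)=\min\{\eta,d(w,K)\}$. The point $\Pi_K(x)$ is visible, so the robot knows $r$. We claim that
$$r>0,\quad\|w'-w\|\le r/2\quad\Longrightarrow\quad\Pi_K(w')\in\mathcal V(x).\tag{10}$$

Put $\zeta=\Pi_K(w)$, $\zeta'=\Pi_K(w')$, $\nu=w-\zeta$ and $\nu'=w'-\zeta'$. Then $\|\zeta-\zeta'\|\le r/2$, $\|\nu-\nu'\|\le r/2$ and $\|\nu\|\ge r$. Hence $\nu'\ne0$, and its angle with $\nu$ is at most $\pi/6$. Since $x-\zeta=r\nu/\|\nu\|$,
$$\nu'^\top(x-\zeta')\ge\|\nu'\|\,r\,(\sqrt3-1)/2>0.$$
Thus $[x,\zeta']$ lies on the outer side of a supporting hyperplane of $K$. It also lies in $K^\eta$ and has length at most $3r/2\le R$. This proves (10).

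Under the hypotheses of (10), $\Pi_K(w')$ is the point of $\mathcal V(x)\cap K$ nearest to $w'$. The robot can therefore compute $x'=\Pi_{K^\eta}(w')$. The segment $[x,x']$ lies in $K^\eta$ and has length at most $\|w-w'\|<r$, so it lies in $\mathcal X$.

**Item i):** Divide $\sigma$ into steps of length at most $\eta/4$. If $r\ge\eta/2$, the next step misses $K$ and the preceding argument applies. If $r<\eta/2$, then $x=w$ and the next step lies in $K^\eta$. The scan shows how far the step can be followed, and the robot moves with the probe.

**Item ii):** A pass as in item i) detects any intersection with $K$. Indeed, the first intersection can occur only in a step with $r<\eta/2$, and it is then visible. If there is one, retrace the pass. Otherwise traverse $\sigma$ backward with steps of length $r/2$, shortening the last. The number of steps is finite because $r$ has a positive lower bound on $\sigma$. By (10), the scans determine $\Pi_K$ on all of $\sigma$, and hence a closest pair. ∎

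### B. Proof of Lemma 3

Since $\lambda\ge d\ge\|q\|$, the point $x_\lambda$ lies at or beyond $q$ on the ray from $p$. In particular, $x_\lambda\notin\mathring K$.

**Item i):** Follow a shortest path from $p$ to $q$, and then $[q,x_\lambda]$. This path lies in $\mathcal B(0,\lambda)$ and avoids $\mathring K$. If (6) fails for every unit $v$, then $\mathring D$ contains the closed ball of radius $\lambda$ about $0$. The path starts above $K$, so it ends above $K$ by Lemma 1. Thus $z_\lambda\le f(y_\lambda)$, which gives the first alternative.

**Item ii):** The depth of $\bar w$ is $2z_\lambda-2\lambda\le0$. If both segments met the convex set $\mathring K$, then $x_\lambda$ would lie between two points of $\mathring K$. This contradicts $x_\lambda\notin\mathring K$. ∎

### C. Proof of Lemma 4

We have $f(0)=0$. If the algorithm returns during initialization, then $0\notin\mathring D$, so $0$ is clear and all claims hold.

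Otherwise, call $\mathcal O_j$ *excluded* once it has caused an update of $E$. We show that each iteration starts with the robot at $a(y)$ and with the following invariants.

- **(a)** $y\in\mathring D$, $f(y)<2\lambda$, and $[a(y),(y,f(y))]$ meets no obstacle other than $K$.
- **(b)** Every excluded obstacle is disjoint from $(y+E)\times[-h,5\lambda]$.

Both hold initially, since $h<\delta$. By (a), the robot sees $(y,f(y))$ and $g<3\lambda$. The three segments in step 2 therefore have length at most $10\lambda$ and lie in $(y+E)\times[-h,5\lambda]$. The horizontal one cannot be blocked, because $K\subset\{z\ge0\}$.

**Item i):** Suppose that step 3 replaces $y$ by $y'$. The third segment is blocked, which gives (a) at $y'$. Invariant (b) persists because $y'+E=y+E$. The segment $\sigma_\theta$ is free, lies over $[y,y']\subset\mathring D$, and starts above $K$. By Lemma 1 it ends above $K$, so
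$$h+f(y')\ge2g.$$
The height starts at $h$ and stays below $3\lambda$. This case therefore occurs at most $\log(3\lambda/h)$ times.

Suppose that step 4 updates $E$. By (b), $\mathcal O_j$ was not yet excluded. The linear functional defined by $(\nu_y,\nu_z)$ strictly separates $\mathcal O_j$ from $I(y)$. After the update, it takes the same values on $(y+E)\times[-h,5\lambda]$ as on $I(y)$. Hence (b) now holds for $\mathcal O_j$ too. This case occurs at most $b-1$ times, and $\dim E^\perp\le b-1$ throughout.

Every other iteration returns. By Lemma 2, each iteration costs at most $C\lambda$.

**Item ii):** Consecutive sites appended in step 2 are at most $16\lambda$ apart, and $\|y\|\le8\lambda i$. The final star, if present, has dimension $\dim F\le\min\{b,n-1\}$. The bound follows.

**Item iii):** By (6), every site $\tilde y$ with $v^\top\tilde y\ge\lambda$ lies outside $\mathring D$ and is clear. We check the three ways of returning.

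*Return in step 3.* The third segment is free, so $y'$ is clear.

*Return in step 4.* Suppose that $y'$ is not clear. Then $[y,y']\subset\mathring D$. The route from $a(y)$ to $\xi$ stays over this segment and avoids $\mathring K$, so $\xi$ is above $K$. Let $\xi'\in\mathcal O_j\cap I(y)$. By (a) and disjointness of the obstacles, $\xi'$ is below $K$. Lemma 1 now forces $[\xi,\xi']\subset\mathcal O_j$ to meet $\mathring K$, a contradiction.

*Return in step 1.* If $v^\top y\le-\lambda$, then $-y$ is clear. Assume that $v^\top y>-\lambda$. If $\|P_Fv\|\ge1/2$, then (2) gives a site $\tilde y$ of the star with $v^\top\tilde y>-\lambda+2\lambda$. That site is clear.

It remains to rule out $\|P_Fv\|<1/2$. In that case there is a unit vector $\theta\in F^\perp=E\cap s^\perp$ with $v^\top\theta\ge1/2$. The subgradient inequality gives
$$\mathring K\subset\{(\tilde y,z):z>f(y)+s^\top(\tilde y-y)\}.$$
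On the first half of $\sigma_\theta$ we have $z\le g-h=f(y)$ and $s^\top(\tilde y-y)=0$. This half avoids $\mathring K$. On the second half, $\tilde y=y+r\theta$ with $r\ge4\lambda$, so $v^\top\tilde y>\lambda$. This half avoids $K$. Thus $\sigma_\theta$ is not blocked, contrary to the condition for returning. ∎

### D. Proof of Theorems 1 and 2

**Termination:** If the probe reaches $x_\lambda$, then $x_\lambda\notin\mathring K$, so $x_\lambda$ lies at or beyond $q$. Moving toward $p$ stops the probe exactly at $q$, where the robot coincides with it.

Every round with $\lambda\ge d$ reaches $x_\lambda$. By Lemma 3 i), either step 1 succeeds or (6) holds. In the second case $Y$ contains a clear site, by Lemma 4 iii) or by (2). Step 4 then succeeds by Lemma 3 ii), since $[(y,0),\bar w]$ lies in $\{z\le0\}$. Every round that is run therefore has $\lambda\le2\bar d$.

**Theorem 1:** Each round issues finitely many segments. Each segment is visible when issued, is supplied by Lemma 2, or retraces an earlier one. All of them lie in $\mathcal X$. After the maneuver, $[q_k,x_d]$ avoids $\mathring{\mathcal O}_k$, so this obstacle never stops the motion-to-destination mode again. Each move in that mode has length $R$, ends at some $p_k$, or ends at $x_d$. Hence $x_d$ is reached after finitely many moves. The velocity in (4) vanishes at both ends of each flow interval, so it is continuous. In a free ball centered at $x_d$, the robot moves straight to $x_d$.

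**Theorem 2:** Consider one round. Let $S$ be the length of the polygon from $0$ through $Y$. The probe travels at most $4\lambda$ in step 1 and at most $S+4\lambda|Y|$ in step 3. Since $\|w-x_\lambda\|\le S+3\lambda$, it travels at most $5(S+3\lambda)+4\lambda$ in step 4. The final move to $q$ costs at most $\lambda$, and retracing at most doubles the total. By Lemma 2, the round costs the robot at most
$$C(S+\lambda|Y|+\lambda)$$
in addition to step 2.

Lemma 4, the iteration limit and the length bound for a star now show that the round costs at most $Cn^{3/2}\lambda$.

Suppose that $R\ge10\lambda$, and put $J=\log(3\lambda/h)+b$. If Algorithm 2 finishes, the round costs at most $C\lambda(J+b^{3/2})$. If it is interrupted, then $n^{3/2}\le J$ and the same bound holds. Moreover, $3\lambda/h=\max\{3,6\lambda/\delta\}$.

The scales form a geometric sequence with sum at most $4\bar d$. If $R\ge20\bar d$, then $R\ge10\lambda$ in every round. Summing over rounds proves both maneuver bounds. Finally, $\bar d_k\le2L$ by (5), there are at most $b$ maneuvers, and the motion-to-destination mode contributes at most $L$. This proves the bounds on $\ell$. ∎

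### E. Proof of Theorem 3

If $n=2$ or $\log\Lambda<56$, then $b\min\{n^{3/2},\log\Lambda\}$ is bounded by an absolute constant, and (9) follows from $\rho\ge1$. Otherwise put
$$m=n-2,\qquad Q=\Bigl\lfloor\frac{b+2}4\Bigr\rfloor,\qquad N=\min\Bigl\{\lfloor m^{3/2}\rfloor,\ \Bigl\lfloor\log_4\frac{\Lambda}{1248\,Q}\Bigr\rfloor\Bigr\}.$$
Then $b/5\le Q\le2^m$. Since $Q\le\sqrt\Lambda$, the second entry of the minimum is at least $\frac14\log\Lambda-7\ge\frac18\log\Lambda$. Thus $N\ge c\min\{n^{3/2},\log\Lambda\}$.

Set $H=1/Q$, and choose the unit of length so that $\delta=H/(24\cdot4^N)$. We will force $\ell\ge QN$ in a world with $L\le52$. Such a world satisfies $L/\delta\le1248\,Q\,4^N\le\Lambda$, so this proves the theorem.

**Step 1: Floors.** Let $y_0,\dots,y_k\in\mathbb R^{n-1}$ be a chain with unit steps, where $k\le N$. Define
$$r_j(y)=d(y,\operatorname{conv}\{y_0,\dots,y_j\}),\qquad D_j=\{y:r_j(y)\le2\},\qquad M_j=12\delta\,4^j,$$
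$$f_k(y)=6\delta+\sum_{j<k}M_j\max\{r_j(y)-2,\,0\}.$$
The function $f_k$ is convex on $\mathbb R^{n-1}$. On $D_k$ we have $r_j\le2+k-j$. Since $\sum_{i\ge1}i4^{-i}=4/9$,
$$f_k\le6\delta+\tfrac49M_k<M_k\le H/2\quad\text{on }D_k.\tag{11}$$
The *floor* of the chain is the convex body
$$\mathcal F_k=\{(y,z):y\in D_k,\ f_k(y)\le z\le H/2\}.$$
Extending the chain enlarges the floor, because $D_k\subset D_{k+1}$ and $f_{k+1}=f_k$ on $D_k$. The next lemma shows that the enlargement is hidden from a low observer.

**Lemma 5.** *Let $k<N$, and let $x=(y,z)$ satisfy $r_k(y)\le1$ and $0\le z\le f_k(y)$. If $\xi=(y',z')\in\mathcal F_{k+1}$ and $[x,\xi]$ avoids $\mathring{\mathcal F}_k$, then $y'\in D_k$ and $z'=f_k(y')$.*

*Proof:* Parametrize $[x,\xi]$ affinely as $(y(\tau),z(\tau))$, $\tau\in[0,1]$. By (11), $z(\tau)<H/2$ for $\tau<1$. The function $\psi(\tau)=f_k(y(\tau))-z(\tau)$ is convex, and $\psi(0)<M_k$. A point of the segment with $\tau<1$, $r_k(y(\tau))<2$ and $\psi(\tau)<0$ lies in $\mathring{\mathcal F}_k$.

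If $y'\in D_k$ and $z'>f_k(y')$, these conditions hold for $\tau$ slightly below $1$, a contradiction.

Suppose that $r:=r_k(y')>2$, and put $\tau_*=1/(r-1)<1$. Convexity gives $r_k(y(\tau))\le1+\tau(r-1)<2$ for $\tau<\tau_*$. Since $\xi\in\mathcal F_{k+1}$, we have $\psi(1)\le-M_k(r-2)$. Hence
$$\psi(\tau_*)\le(1-\tau_*)\psi(0)+\tau_*\psi(1)\le\frac{r-2}{r-1}\bigl(\psi(0)-M_k\bigr)<0.$$
The three conditions hold for $\tau$ slightly below $\tau_*$, again a contradiction. ∎

**Step 2: Floors have small projections.** Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$, with $\omega_0=1$.

**Lemma 6.** *Let $P\subset\mathbb R^m$ be the convex hull of a chain with at most $m^{3/2}$ steps, each of length at most $1$. Then $\operatorname{vol}_m(P+\mathcal B(0,2))\le12^m\omega_m$.*

*Proof:* Let $T\subset\mathbb R^j$ be a full-dimensional polytope, $y\in T$ and $0<\|u\|\le1$. Taking the convex hull with $y+u$ adds pyramids over some facets of $T$. The pyramid over a facet with outer unit normal $\nu$ has height at most $\nu^\top u$. Summing over facets, the added volume is at most $\operatorname{vol}_{j-1}(P_{u^\perp}T)/j$. By approximation, this also holds for lower-dimensional $T$.

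Let $V(j,k)$ be the supremum of the hull volumes of chains in $\mathbb R^j$ with $k$ steps of length at most $1$, and put $V(0,k)=1$. Projections of such chains are again such chains, so
$$V(j,k)\le V(j,k-1)+V(j-1,k-1)/j.$$
Induction gives $V(j,k)\le\binom kj/j!\le(e^2k/j^2)^j$ for $j\ge1$. An inscribed cube gives $\omega_j\ge(2/\sqrt j)^j$. For $k\le m^{3/2}$ it follows that
$$V(j,k)/\omega_j\le4^j(m/j)^{3j/2}\le4^j2^m,$$
where we used $(m/j)^j\le e^{m/e}$. The final bound also holds for $j=0$.

The Steiner and Kubota formulas [20] state that
$$\operatorname{vol}_m(P+\mathcal B(0,r))=\omega_m\sum_{j=0}^m\binom mj r^{m-j}\,\frac{\mathbb E\operatorname{vol}_j(P_FP)}{\omega_j},$$
where the $j$th expectation is over uniformly distributed $j$-dimensional subspaces $F$. For $r=2$, the right side is at most $\omega_m2^m(2+4)^m$. ∎

**Step 3: A family of worlds.** There are $Q$ stages, numbered $i=0,\dots,Q-1$. Within stage $i$, measure depth from the level $z=iH$. Let $A=\{y:\|y\|\le QN+3\}$, and write $y^{(1)}$ for the first coordinate of $y$.

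The *lid* of stage $0$ is $A\times[0,5\delta]$. The lid of each later stage consists of the three obstacles
$$\begin{gathered}(A\cap\{y^{(1)}\le\delta\})\times[0,\delta],\qquad(A\cap\{y^{(1)}\ge0\})\times[2\delta,3\delta],\\(A\cap\{y^{(1)}\le\delta\})\times[4\delta,5\delta].\end{gathered}$$

Every lid is *opaque*: no segment in $\mathcal X$ over $\mathring A$ joins local depth at most $0$ to local depth at least $5\delta$. For a three-part lid, such a segment would have $y^{(1)}\ge\delta$ at depths $\delta/2$ and $9\delta/2$, but $y^{(1)}\le0$ at depth $5\delta/2$. This is impossible for an affine function.

Let $\mathcal W$ be the family of worlds with all $Q$ lids and at most one floor per stage, each built from a chain in $\{\|y\|<QN\}$. All floors lie over $\mathring A$. Each world has at most $4Q-2\le b$ obstacles, at pairwise distance at least $\delta$. In global coordinates, take $x_0=(0,5\delta)$ and $x_d=(0,1)$.

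We claim that $L\le52$ throughout $\mathcal W$. Project each floor onto the $m$-dimensional space $\{y:y^{(1)}=0\}$. By Lemma 6, these projections have total volume at most $Q\,12^m\omega_m<25^m\omega_m$. Some point $y_*$ of this space with $\|y_*\|\le25$ therefore lies outside all of them.

Go horizontally from $x_0$ to $y_*$, descend to depth $1$, and go horizontally to $x_d$. This path misses every floor. It passes each three-part lid with four additional horizontal moves of length $\delta$, alternating between $y^{(1)}=\delta$ and $y^{(1)}=0$. Its length is at most $50+1+4\delta Q\le52$.

**Step 4: The adversary.** Suppose that a controller has $\ell<QN$ in every world of $\mathcal W$. All its trajectories then converge to $x_d$ and stay in $\{\|y\|<QN\}$.

We use the following observation. Enlarge an obstacle $O$, possibly empty, to $O'$. The scan at $x$ is unchanged if the old visible region satisfies
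$$\mathcal V(x)\cap O'\subset O\setminus\mathring O'.\tag{12}$$
Indeed, $\mathcal V(x)$ is star-shaped about $x$ and remains free, and its intersection with the obstacle is unchanged.

Build the floors in order. For stage $0$, start at time $t_0=0$ with the floor of the one-point chain $y_0=0$. For stage $i>0$, run the controller in the world built so far until the first time $t_0$ at which its depth is $iH$. Add the floor of the one-point chain $y_0=y(t_0)$. The lid hides this floor from all positions up to time $t_0$. By (12) and causality, the trajectory up to that time is unchanged.

Suppose that the current stage has floor $\mathcal F_k$, where $k<N$ and $y(t_k)=y_k$. Let $t_{k+1}$ be the first later time at which $\|y(t)-y_k\|=1$. From $t_0$ until that time, the robot is within horizontal distance $1$ of a chain point, so $r_k(y(t))\le1$. By Lemma 1 it remains above $\mathcal F_k$. Since it converges to a target deeper than this floor, $t_{k+1}$ is finite.

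Set $y_{k+1}=y(t_{k+1})$ and replace $\mathcal F_k$ by $\mathcal F_{k+1}$. Consider any time $t\le t_{k+1}$.

- If the robot's local depth is at most $0$, the lid hides all of $\mathcal F_{k+1}$.
- Otherwise $t\ge t_0$ and Lemma 5 applies. Every previously visible point of $\mathcal F_{k+1}$ belongs to $\mathcal F_k$ and to $\partial\mathcal F_{k+1}$.

In both cases (12) holds. The trajectory up to $t_{k+1}$ is therefore unchanged.

After $N$ extensions, the robot has travelled at least $N$ during this stage and has not yet reached depth $(i+1)H$. The time intervals of different stages are thus disjoint. The final world belongs to $\mathcal W$ and has $\ell\ge QN$, a contradiction. Hence $\rho(n,b,\Lambda)\ge QN/52$. ∎

### F. Proof of Proposition 1

For $n=2$ the claim follows from $\ell\ge L$. Let $n\ge3$, put $m=n-2$ and $N=\lfloor m^{3/2}\rfloor$, and choose units with $R=1/2$. Take $x_0=(0,0)$, $x_d=(0,1)$, and the single obstacle $D_k\times[1/4,1/2]$, built from a chain that starts at $y_0=0$.

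For $k\le N$, Lemma 6 gives a point outside $D_k$ of norm at most $13$. Thus $L\le27=54R$. If the controller fails to converge in one of these worlds, we are done.

Otherwise extend the chain as in Step 4 of Appendix E. Before each extension the robot has stayed in $\{r_k\le1\}$, while the obstacle changes only in $\{r_k\ge2\}$. Since $R<1$, all earlier scans are unchanged. After $N$ extensions we have $\ell\ge N$, and therefore $\ell/L\ge N/27\ge c\,n^{3/2}$. ∎
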